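# NONE, ONE OR SEVERAL AUTOMATED EXPERTS: MINIMAX RATES FOR MATCHING CASES TO CONGESTED EXPERTS WITH OBSERVED READING TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clinic that learns which expert should read which case must also manage the queues that its assignments create. We determine the cost of this learning, up to logarithmic factors, relative to the optimal dynamic assignment policy. In our model, patients are i.i.d., and each expert's accuracy is an unknown $\alpha$-Hölder function of $s$ unknown coordinates of a $D$-dimensional context. Human reading times are independent across experts, have known full-support densities, and are seen before assignment. Clinical decision support systems (CDSSs) take no time. For exponential reading times and $\alpha\le s$, the minimax regret over $N$ patients is

$$N^{\frac{s}{2\alpha+s}}\ \text{ with no CDSS},\qquad N^{\frac{\alpha+s}{3\alpha+s}}\ \text{ with one},\qquad N^{\frac{\alpha+s}{2\alpha+s}}\ \text{ with two or more},$$

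up to factors polylogarithmic in $N$ and $D$. These rates hold for unbounded queues at every fixed load below capacity, with no condition on the distribution of contexts. For $D\ge\sqrt N$, we also find the exponent for every $\alpha>0$ and for gamma reading times of any common shape at least one. Without a CDSS no exploration is needed: greedy planning with any regression method has regret at most a constant times the method's cumulative squared error, plus $O(\log^2N)$.

## 1. INTRODUCTION

Readers of medical images differ in which cases they read well, and the best reader for a case may already have a long worklist. Atan, Tekin, van der Schaar and Hsu [1] posed the resulting learning problem. Their pool of experts contains both clinicians and CDSSs, only a small part of the patient record is relevant to accuracy, and every assignment adds to a backlog. Their algorithm, DEX, has regret of order about $DN^{0.78}$ for Lipschitz accuracies with one relevant coordinate.

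That guarantee compares each decision with the best immediate choice at the backlogs that the learner itself has produced. It does not charge the learner for creating those backlogs, and it comes with no lower bound. The underlying question is how much a clinic must lose relative to one that knows every expert's accuracy and plans ahead.

Congestion might be expected to make learning harder. We show that it can make learning polynomially easier when reading times vary independently across readers and are visible at assignment. The size of the gain depends on how many experts are immune to congestion.

The optimal policy compares accuracies after subtracting a price for each expert's time. If all experts are human, these prices fluctuate. Every expert then receives every kind of case, and an estimation error $h$ costs only about $h^2$ per patient. A CDSS has price zero, so it shuts out every human who appears less accurate. With exponential reading times, a human whose advantage is $h$ is worth consulting on only a fraction of about $h$ of the cases. Errors still cost $h^2$, but data become scarce. Between two CDSSs, prices do not fluctuate at all, and an error $h$ costs $h$.

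This paper (*i*) gives an algorithm for all three situations, with regret logarithmic in $D$, (*ii*) proves matching lower bounds for every fixed queueing system that meets our assumptions, where one regime requires $D\ge\sqrt N$, and (*iii*) reduces the all-human problem to ordinary regression. Our concern is statistical cost. We do not claim computational efficiency.

## 2. RELATED WORK

Without queues, the exponent $(\alpha+s)/(2\alpha+s)$ is classical, and faster rates are known under margin conditions on the rewards [2, 3]. Unknown relevant coordinates are studied in [4, 5]. General reward classes are handled by inverse-gap weighting [6, 7, 8]. Our exploration rule adapts that idea, and our induction over epochs is in the spirit of [8].

The closest work with queues is that of Saketos et al. [9]. They consider one automated predictor, one finite-buffer expert queue and $K$ confidence levels, and obtain regret $\tilde\Theta(\sqrt{KN})$ against the optimal finite-horizon policy. Like them, we sum Bellman gaps and prove lower bounds at the empty state. In their model service is not observed in advance, and only deferred cases are labeled. Other learning problems with limited human capacity appear in [10, 11, 12]. Dispatching with observed, server-specific job sizes was studied without learning in [13].

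Fast rates and free exploration have precedents in problems without a state. Fontaine et al. [14] obtain the exponent $s/(2\alpha+s)$ for low-dimensional contexts and a strongly convex regularizer with an interior optimum. Diverse covariates can make greedy linear bandits succeed [15, 16]. In repeated auctions, a random price gives quadratic loss [17], and small values make observations scarce [18]. Here the prices depend on the unknown accuracies through the optimal control of unbounded queues. To our knowledge, the classification by the number of uncongested experts is new, as are the sharp nonparametric rates against the optimal dispatching policy.

## 3. PROBLEM FORMULATION

There are $F\ge2$ experts, of whom $k$ are CDSSs and the rest are human. Patient $n=1,\dots,N$ has a context $x(n)\in[0,1]^D$ with an arbitrary law $P$, and a vector $u(n)$ of reading times, one for each expert. The time until the next arrival is $\delta(n)$. These three sequences are i.i.d. and mutually independent.

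Expert $f$ has backlog $c_f(n)$, with $c(1)=0$. After seeing $x(n)$, $u(n)$ and $c(n)$, the learner selects an expert $a=a(n)$. The backlogs then become

$$c(n+1)=\big(c(n)+u_a(n)\mathbf b_a-\delta(n)\mathbf 1\big)^+,$$

where $\mathbf b_a$ is the $a$th basis vector. The indicator $r(n)$ of a correct diagnosis is conditionally Bernoulli with mean $\pi_a(x(n))$. It is revealed no later than the completion of the case. For a fixed $\lambda>0$, the net reward is

$$r(n)-\lambda\big(c_a(n)+u_a(n)\big).$$

**Definition 1.** ***Regular clinic.*** *A clinic is regular if the following hold.*

1. *The time $\delta$ has finite variance and unbounded support.*
2. *A CDSS has $u_f=0$. Human reading times are independent, with densities $t^{\kappa-1}\psi_f(t)$ for a common $\kappa\ge1$. Each $\psi_f$ is continuous and positive on $[0,\infty)$ and decays at least exponentially.*
3. *Some possibly randomized rule that looks only at $u$ has $\mathrm E[u_f\mathrm I(a=f)]<\mathrm E\delta$ for every $f$.*

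Poisson arrivals satisfy the first condition. Gamma reading times of shape $\kappa$ satisfy the second, and exponential times have $\kappa=1$. The third says that the load is below capacity, and it is automatic when $k\ge1$. All clinics below are regular.

**Definition 2.** ***Relevance and similarity.*** *Let $\alpha,L>0$, $1\le s\le D$ and $l=\lceil\alpha\rceil-1$. The class $\mathcal H$ consists of the functions $[0,1]^D\to[0,1]$ that depend on at most $s$ coordinates, whose partial derivatives of orders $1,\dots,l$ are bounded by $L$, and whose derivatives of order $l$ are $(\alpha-l)$-Hölder with constant $L$. We write $p=s/\alpha$.*

Different experts may have different relevant coordinates. The learner knows $N$, $\lambda$, $\mathcal H$ and the laws of $u$ and $\delta$. It knows neither $P$ nor $\pi=(\pi_f)$. The regret $\mathrm{Reg}(N)$ is the largest expected total net reward of a nonanticipating policy that knows $P$ and $\pi$, minus that of the learner. Each policy generates its own backlogs.

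Constants denoted by $C$ may change from line to line. They depend on the clinic (including $F$ and $\lambda$) and on $s,\alpha,L$, and may be exponential in $F$. They never depend on $N$, $D$, $P$ or $\pi$.

## 4. PRICE, THEN PROBE (PTP)

PTP plans as if its estimates were correct. It departs from this plan only when the clinic is empty and the patient would otherwise go to a CDSS.

**Prices.** Let $\nu$ be a law on $[0,1]^F$, and let $z\sim\nu$ be independent of $u$. Put $J_0=0$ and $\bar J_j(c)=\mathrm EJ_j((c-\delta\mathbf 1)^+)$, and define

$$v_{j,f}(c,u_f)=\lambda(c_f+u_f)+\bar J_{j-1}(c+u_f\mathbf b_f)-\bar J_{j-1}(c),$$

$$J_j(c)=1+\bar J_{j-1}(c)-\mathrm E\max_f\big(z_f-v_{j,f}(c,u_f)\big).\tag{1}$$

If $\nu$ is the law of $\pi(x)$, this is the Bellman recursion for $j$ remaining patients, with cost equal to one minus the net reward. The optimal policy maximizes $\pi_f(x)-v_{j,f}$. The price of a CDSS is zero.

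**Shadowed experts.** An expert is *shadowed* if some other expert is a CDSS. Thus nobody is shadowed when $k=0$, the humans are when $k=1$, and everybody is when $k\ge2$. For $k\ge1$ and estimates $\hat\pi$, let

$$\Delta_f(x)=\hat\pi_f(x)-\max_{g\text{ a CDSS}}\hat\pi_g(x).$$

Let $\kappa_f=\kappa$ for humans and $\kappa_f=0$ for CDSSs.

**Estimation at all scales.** Let $\mathcal T=\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$. A Hölder ball in $s$ variables has sup-norm $t$-nets of log-cardinality $O(t^{-s/\alpha})$ [19]. Hence $\mathcal H$ has a $(t/8)$-net $\mathcal N_t$ with $\log|\mathcal N_t|\le C(t^{-p}+\log D)$. Adapting the comparison sets of Yatracos [20], put

$$\mathcal S_t=\big\{\{\varphi-\varphi'>t\}:\varphi,\varphi'\in\mathcal N_t\big\},\qquad H_t=\log(3FN|\mathcal T||\mathcal S_t|).$$

In a given sample, let $n_{f,S}$ count the patients assigned to $f$ whose context lies in $S$. A function $\varphi\in\mathcal H$ *passes* for $f$ if

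$$\Big|\sum_{i:\,a_i=f,\ x_i\in S}(r_i-\varphi(x_i))\Big|\le\frac{t\,n_{f,S}}8+\frac{H_t}t\qquad\text{for all }t\in\mathcal T,\ S\in\mathcal S_t.\tag{2}$$

**Epochs.** A patient who finds $c=0$ is an *idle arrival*. Let $n_m=2^m$. Epoch $m\ge1$ starts at an idle arrival, contains $2n_m$ idle arrivals, and ends just before the next one. All its outcomes are therefore known when it ends. Its exploration budget is $\eta_m=n_m^{\gamma-1}$, where

$$\gamma=\begin{cases}\dfrac p{2+p},&k=0,\\[2mm]\max\Big\{\dfrac p{2+p},\ \dfrac{1+p}{2+\kappa+p},\ \dfrac12\Big\},&k=1,\\[2mm]\dfrac{1+p}{2+p},&k\ge2.\end{cases}\tag{3}$$

> **Initialize** $\hat\pi_f\equiv1/2$, and let $\hat\nu$ be the corresponding point mass.
>
> **For each patient $n$ of epoch $m$:**
>
> 1. Compute the prices $\hat v_f$ from (1), using $\hat\nu$ and $j=N-n+1$.
> 2. Let the *greedy choice* $\hat a$ maximize $\hat\pi_f(x)-\hat v_f$, breaking ties in a fixed order.
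> 3. If $c=0$ and $\hat a$ is a CDSS, draw an expert $f$ and a scale $t\in\mathcal T$ uniformly. If $f$ is shadowed, $\Delta_f(x)\ge-t$ and $u_f\le t$, divert the patient to $f$ with probability $\frac12\min\{1,\eta_mt^{-1-\kappa_f}\}$.
> 4. Assign any patient who is not diverted to $\hat a$.
>
> **At the end of epoch $m$:** let $\hat\pi_f$ be a function that passes (2) on the epoch's first $n_m$ idle arrivals, or $1/2$ if none does. Let $\hat\nu$ be the empirical law of the new $\hat\pi(x)$ on the other $n_m$ idle arrivals.

**Fig. 1.** The PTP algorithm.

**Theorem 1.** *In a regular clinic, for all $N\ge4$, all $P$ and all $\pi\in\mathcal H^F$, PTP satisfies*

$$\mathrm{Reg}(N)\le CN^\gamma\log^2N\,\log(ND).$$

No margin condition on the accuracies is needed, and the contexts need not have a density. The next theorem shows that the exponents cannot be improved.

**Theorem 2.** *Fix a regular clinic and let $N\ge C$. If $k=1$ and $1/2$ strictly exceeds the other two terms in (3), assume also that $D\ge\sqrt N$. Then every learner has $\mathrm{Reg}(N)\ge N^\gamma/C$ for some $P$ and some $\pi\in\mathcal H^F$. This holds even if $P$ is known and outcomes are revealed immediately.*

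When $\kappa=1$ and $p\ge1$, the middle term of the maximum in (3) is the largest. This gives the following classification.

**Corollary 1.** *In a regular clinic with $\kappa=1$ and $\alpha\le s$, for every $D\ge s$, the minimax regret is $N^{s/(2\alpha+s)}$ if $k=0$, $N^{(\alpha+s)/(3\alpha+s)}$ if $k=1$, and $N^{(\alpha+s)/(2\alpha+s)}$ if $k\ge2$, up to a factor $C\log^2N\log(ND)$.*

When $k=0$, PTP never diverts a patient. In this case it needs neither the class $\mathcal H$ nor the estimator (2).

**Theorem 3.** *Consider a regular clinic with $k=0$ and arbitrary measurable accuracies. Suppose that a $[0,1]$-valued regression method, given $n$ i.i.d. labeled cases of any one expert, has expected squared $L_2(P)$ error at most $\mathrm{Err}(n)$, where $\mathrm{Err}$ is nonincreasing. Run PTP with this method in place of (2), trained on the subsample specified in Section 7.2. Then*

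$$\mathrm{Reg}(N)\le C\log^2N+C\sum_{n=1}^N\mathrm{Err}(n).$$

In particular, a regression method that adapts to unknown smoothness or relevance yields an assignment policy that does so too.

## 5. ILLUSTRATIVE RESULTS

Table 1 evaluates (3). Its first row has the smoothness and relevance for which the DEX exponent is about $0.78$. The two guarantees concern different models, since [1] allows arbitrary arrivals and uses a myopic benchmark.

**Table 1.** Minimax regret exponents. The starred entry is proved sharp for $D\ge\sqrt N$.

| $(\alpha,s,\kappa)$ | No CDSS | One CDSS | Two or more |
|---|---|---|---|
| $(1,1,1)$ | $1/3$ | $1/2$ | $2/3$ |
| $(1,2,1)$ | $1/2$ | $3/5$ | $3/4$ |
| $(1,4,1)$ | $2/3$ | $5/7$ | $5/6$ |
| $(1,4,2)$ | $2/3$ | $2/3$ | $5/6$ |
| $(4,1,1)$ | $1/9$ | $1/2^*$ | $5/9$ |

**Finite classes.** If the accuracies lie in a known finite class $\mathcal G$, least squares has $\mathrm{Err}(n)=O(\log(2|\mathcal G|)/n)$. Theorem 3 then gives regret $O(\log N\log(N|\mathcal G|))$ in an all-human clinic. With one CDSS, the proof of Theorem 2 gives a class of at most $\sqrt N+3$ functions that forces regret $\Omega(\sqrt N)$. So a single CDSS can turn polylogarithmic regret into polynomial regret, even when its own accuracy is known. This need not make the clinic worse off, since adding an expert can also improve the benchmark.

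## 6. CONCLUSIONS

In a regular clinic, the cost of discovering expertise depends on whether the pool has zero, one or several experts who never become congested. Deliberate exploration is needed only for experts who compete with such an expert. The faster rates use reading times that are observed and vary independently across readers. The corresponding rates for partially predictable reading times remain open.

## 7. APPENDICES

### 7.1. Preliminaries

Write $|\cdot|$ for the $\ell_1$ norm, $\langle c\rangle=1+|c|$, $Q(c)=\sum_fc_f^2$ and $\bar\delta=\mathrm E\delta$. Let $\mathrm E_n$ condition on $c(n)$ and everything before patient $n$. We abbreviate $c=c(n)$ and $c^+=c(n+1)$.

Induction shows that $J_j(c)$ is nondecreasing in $c$ and in $j$. Hence $v_{j,f}(c,u_f)-\lambda u_f$ is nonnegative and nondecreasing in $u_f$.

Let $I_f=\pi_f(x)-v_{N-n+1,f}$ be the true index of expert $f$, computed from the law of $\pi(x)$. Telescoping (1) gives

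$$\mathrm{Reg}(N)=\mathrm E\sum_{n=1}^NG(n),\qquad G(n)=\max_fI_f-I_{a(n)}\ge0.\tag{4}$$

We call $G(n)$ the *gap*.

Choose $K_0>0$ with $\mathrm E[|u|\mathrm I(|u|>K_0)]\le\bar\delta/2$. Expanding the square shows that every assignment rule satisfies

$$\mathrm E_nQ(c^+)-Q(c)\le2\mathrm E_n[c_au_a]-2\bar\delta|c|+C\le2K_0\mathrm E_nc_a-\bar\delta|c|+C.\tag{5}$$

Call a backlog process *$A$-stable* if some adapted sequence $\Phi_n$ satisfies

$$\langle c\rangle^2/A\le\Phi_n\le A\langle c\rangle^2,\qquad\mathrm E_n\Phi_{n+1}\le\Phi_n+A-\langle c\rangle/A.$$

The first lemma is a standard drift argument [21].

**Lemma 1.** ***Simultaneous emptying.*** *Let $c,c'$ be $A$-stable processes on a common filtration, driven by the same $j$ patients. Put $y_n=\langle c(n)\rangle+\langle c'(n)\rangle$. Let $\tau$ be the first $n$ with $\delta(n)\ge|u(n)|+y_n$, or $j$ if there is none. Then $\mathrm E\tau\le Cy_1$ and $\mathrm E\sum_{n\le\tau}y_n\le Cy_1^2$, where $C$ also depends on $A$.*

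*Proof.* Let $\Psi_n=\Phi_n+\Phi_n'$, so that $y_n^2/(2A)\le\Psi_n\le Ay_n^2$. By concavity,

$$\mathrm E_n\sqrt{\Psi_{n+1}}-\sqrt{\Psi_n}\le\frac{2A-y_n/A}{2\sqrt{\Psi_n}}\le-\frac1{4A^{3/2}}+C\,\mathrm I(y_n\le4A^2).$$

Each step with $y_n\le4A^2$ triggers $\tau$ with probability at least $\Pr(\delta\ge|u|+4A^2)>0$. So the expected number of such steps up to $\tau$ is bounded. Summing the display up to $\tau$ proves the first claim. Summing the drift of $\Psi_n$ then proves the second. ∎

After $\tau$, either no patients remain or both clinics are empty. They would be empty even if they had carried one extra unit of work. For a single process we take $c'=c$.

**Lemma 2.** ***Regularity of optimal dispatching.*** *Let $W_j=J_j-J_j(0)$. The following hold uniformly in $\nu$ and $j$.*

*(a) $0\le W_j(c)\le C\langle c\rangle^2$ and $0\le J_j(0)-J_{j-1}(0)\le C$.*

*(b) There are constants $\theta_0,A>0$ such that any rule with $\mathrm E_n[v_a-\min_fv_f]\le1+\theta_0\langle c\rangle$ whenever $c\ne0$ is $A$-stable. We call such a rule near-greedy for $\nu$.*

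*(c) $|W_j(c)-W_j(c')|\le C(\langle c\rangle+\langle c'\rangle)|c-c'|$.*

*(d) A near-greedy rule started at $0$ has $\mathrm E\sum_{n\le\tau}\langle c(n)\rangle^2\le C$.*

*Proof.* (a) By the first inequality in (5), the rule in Definition 1 is stable with $\Phi=1+Q$. Follow it until $\tau$ and act optimally afterwards. By Lemma 1, the expected cost up to $\tau$ is at most $C\langle c\rangle^2$. The remaining cost is $J_{j-\tau}(0)\le J_j(0)$. This bounds $W_j$.

Sending the first patient to expert 1 gives

$$0\le J_j(c)-J_{j-1}(c)\le C\langle c\rangle+\mathrm E\big[W_{j-1}(c+u_1\mathbf b_1)-W_{j-1}(c)\big].\tag{6}$$

At $c=0$ this proves the second claim.

(b) Suppose that $j$ patients remain. The definition of the prices gives

$$\mathrm E_nJ_{j-1}(c^+)=\bar J_{j-1}(c)+\mathrm E_n[v_a-\lambda(c_a+u_a)].$$

Also $\bar J_{j-1}(c)+\mathrm E\min_fv_f\le J_j(c)$ by (1). Together with (a), these give

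$$\mathrm E_nW_{j-1}(c^+)\le W_j(c)+C+\theta_0\langle c\rangle-\lambda\mathrm E_nc_a.$$

At $c=0$ this holds for every rule, again by (a). Set $\theta=\lambda/(2K_0)$, $\theta_0=\theta\bar\delta/2$ and $\Phi_n=1+W_j(c)+\theta Q(c)$. Adding $\theta$ times (5) cancels $\mathrm E_nc_a$ and leaves a drift of at most $C-\theta_0|c|$.

(c) First let $c\le c'$ and $|c'-c|\le1$. Run the optimal policy from $c$. It is near-greedy because $z\in[0,1]^F$. Copy its assignments in the clinic started at $c'$. The difference between the backlogs never grows, and it vanishes after $\tau$. Hence

$$0\le W_j(c')-W_j(c)\le\lambda|c'-c|\,\mathrm E\tau\le C\langle c\rangle|c'-c|.$$

In general, join $c$ and $c'$ to their coordinatewise maximum by steps of length at most one.

(d) By (6) and (c), $|W_j(c)-W_{j-1}(c)|\le C\langle c\rangle$. Moreover $|c^+|\le|c|+|u|$ and $|c^+-c|\le|u|+F\delta$. So (c) gives $\mathrm E_n(\Phi_{n+1}-\Phi_n)^2\le C\langle c\rangle^2$.

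For $X>0$ and $Y\ge0$ we have $Y^{3/2}\le X^{3/2}+\frac32X^{1/2}(Y-X)+X^{-1/2}(Y-X)^2$. Therefore

$$\mathrm E_n\Phi_{n+1}^{3/2}\le\Phi_n^{3/2}-\langle c\rangle^2/C+C\langle c\rangle.$$

Sum up to $\tau$ and apply Lemma 1. ∎

By (c), $v_{j,f}(0,\cdot)$ is Lipschitz on bounded intervals, uniformly in $\nu$ and $j$. Fix $C_1\ge1$ with $v_{j,f}(0,t)\le C_1t$ for $t\le1$, and let $R=(C_1+2)/\lambda$. At an idle arrival, an expert with reading time at most $1$ has a strictly larger index than any human with reading time at least $R$. This holds for both true and estimated indices.

Let $V(u)$ be the set of vectors with $v_f\ge\lambda u_f$ for humans and $v_f=0$ for CDSSs. It contains every price vector. Define

$$d(\nu,\nu')=\mathrm E_u\sup_{v\in V(u)}\Big|\int\max_f(z_f-v_f)\,(\nu-\nu')(dz)\Big|.$$

**Lemma 3.** ***Sensitivity of prices.*** *For all $\nu,\nu',j,c$, we have $|W^\nu_j(c)-W_j^{\nu'}(c)|\le C_0d(\nu,\nu')\langle c\rangle$. Consequently*

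$$|v^\nu_{j+1,f}-v^{\nu'}_{j+1,f}|\le2C_0\,d(\nu,\nu')(\langle c\rangle+u_f).\tag{7}$$

*Proof.* Using Lemmas 1 and 2(b), fix $C_0$ so that $2\mathrm E\tau\le C_0\langle c\rangle$ for any two near-greedy processes started at $c$ and $0$. Write $d=d(\nu,\nu')$. Suppose first that $4C_0d(1+\mathrm E|u|)\le\theta_0$, and use induction on $j$.

Let $T_\nu$ be the Bellman operator in (1), and put $Z_i=J_i^\nu-J_i^{\nu'}$. For $i\le j$,

$$Z_i=\big(T_\nu J^\nu_{i-1}-T_\nu J^{\nu'}_{i-1}\big)+\xi_i,\qquad\xi_i=(T_\nu-T_{\nu'})J^{\nu'}_{i-1},\qquad|\xi_i|\le d.$$

Let $z\sim\nu$. The term in parentheses is at least $\mathrm EZ_{i-1}(c^+)$ under the rule that maximizes $z_f-v^\nu_{i,f}$. It is at most $\mathrm EZ_{i-1}(c^+)$ under the rule that maximizes $z_f-v^{\nu'}_{i,f}$. So it equals this expectation under a mixture of the two rules, with a weight depending only on $(i,c)$.

By the induction hypothesis in the form (7), both rules satisfy

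$$v_a^\nu-\min_fv_f^\nu\le1+4C_0d(\langle c\rangle+|u|).$$

The mixture is therefore near-greedy for $\nu$. Iterating gives $Z_j(c)=\mathrm E\sum_{n\le j}\xi_{j-n+1}(c(n))$ along the resulting chain. Run this chain from $c$ and from $0$ with common randomness. The two copies agree after $\tau$, so

$$|Z_j(c)-Z_j(0)|\le2d\,\mathrm E\tau\le C_0d\langle c\rangle.$$

For larger $d$, cut the segment from $\nu$ to $\nu'$ into short equal pieces. Their $d$-lengths add up to $d$. ∎

We measure estimation errors by the following losses, which are nondecreasing in $e\ge0$:

$$\Gamma_f(\Delta,e)=\begin{cases}e^2,&f\text{ unshadowed},\\e^2(|\Delta|+e)^{\kappa-1}\mathrm I(\Delta\ge-4e),&f\text{ a shadowed human},\\e\,\mathrm I(\Delta\ge-4e),&f\text{ a shadowed CDSS}.\end{cases}$$

For the estimates in use during epoch $m$, put $e_f=|\hat\pi_f-\pi_f|$ and

$$\mathcal E_m=\sum_f\int\Gamma_f(\Delta_f,e_f)\,dP\le C.$$

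Let $\tilde\nu$ be the law of $\hat\pi(x)$, and put $\zeta_m=d(\hat\nu,\tilde\nu)$.

**Lemma 4.** ***One-step regret.*** *During epoch $m$, $\mathrm E_nG(n)\le C\langle c\rangle^2(\mathcal E_m+\zeta_m^2+\eta_m)$. The term $\eta_m$ is absent if $k=0$.*

*Proof.* We bound the error in the prices, the gap of the greedy choice, and the cost of diversions.

*Prices.* Let $\nu$ be the law of $\pi(x)$. If $k=0$, then $d(\nu,\tilde\nu)\le\sum_f\int e_f\,dP$. If $k\ge1$, then for $v\in V(u)$,

$$\big|\max_f(\pi_f-v_f)-\max_f(\hat\pi_f-v_f)\big|\le\sum_fe_f\,\mathrm I(\lambda u_f\le\Delta_f+e_f).$$

Indeed, if $f$ attains the larger maximum, then the difference is at most $e_f$, and $\hat\pi_f+e_f-v_f$ is at least the best estimated CDSS accuracy. For a human, the indicator has probability at most $C((\Delta_f+e_f)^+)^\kappa$.

In both cases Cauchy–Schwarz gives $d(\nu,\tilde\nu)^2\le C\mathcal E_m$. Thus $d=d(\nu,\hat\nu)$ satisfies $d^2\le C(\mathcal E_m+\zeta_m^2)$.

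*The greedy choice.* Fix $x$ and write $\hat I_f=\hat\pi_f-\hat v_f$. For each pair $f\ne g$, we bound the expected gap on the event that $f$ is optimal and $g$ is the greedy choice. Let $\beta=0$ if both are CDSSs, and $\beta=2C_0d(\langle c\rangle+u_f+u_g)$ otherwise. Put $M=\max\{e_f,e_g,\beta\}$.

On this event, $I_f-I_g$ and $\hat I_g-\hat I_f$ are nonnegative, and by (7) their sum is at most $4M$. A human's estimated index decreases at rate at least $\lambda$ in that human's reading time, and does not depend on the other reading times. We distinguish four cases.

- *$M=\beta>0$.* One of the pair, say $f$, is human (the other case is symmetric). Fix $u_g$. On $i\le u_f<i+1$ we have $\beta\le\beta_i=2C_0d(\langle c\rangle+i+1+u_g)$, and $u_f$ is confined to an interval of length $8\beta_i/\lambda$. The density of $u_f$ there decays exponentially in $i$. Summing over $i$ and averaging over $u_g$ gives at most $Cd^2\langle c\rangle^2$.
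- *$M=e_i$, with $i\in\{f,g\}$ unshadowed.* The other member of the pair is human, and that human's reading time is confined to an interval of length $8e_i/\lambda$. The contribution is at most $Ce_i^2$.
- *$M=e_i$, with $i\in\{f,g\}$ a shadowed human.* The index $\hat I_i$ is within $4e_i$ of the largest estimated index, so $\lambda u_i\le\Delta_i+4e_i$. On this range the density of $u_i$ is at most $C(|\Delta_i|+e_i)^{\kappa-1}$. Also $u_i$ is confined to an interval of length $8e_i/\lambda$. The contribution is at most $C\Gamma_i(\Delta_i,e_i)$.
- *$M=e_i$, with $i\in\{f,g\}$ a shadowed CDSS.* In the same way $\Delta_i\ge-4e_i$, so the gap is at most $4\Gamma_i(\Delta_i,e_i)$.

*Diversions.* Given $x$, a diversion to $f$ at scale $t$ has probability at most $C\min\{t^{\kappa_f},\eta_m/t\}/|\mathcal T|$. It takes the patient from the CDSS $g$ with the best estimate, so $\Delta_g=0$. It increases the gap by at most $C\max\{t,e_f,e_g\}$.

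Multiply this maximum by $\min\{t^{\kappa_f},\eta_m/t\}$. If the maximum is $t$, the product is at most $\eta_m$. If it is $e_f$, the product is at most $e_f^{1+\kappa_f}\le\Gamma_f(\Delta_f,e_f)$, because $\Delta_f\ge-t\ge-e_f$. If it is $e_g$, the product is at most $e_g^{1+\kappa_f}\le\Gamma_g(0,e_g)$, because $f$ is human whenever $g$ is unshadowed.

Summing all contributions and integrating over $x$ proves the lemma. ∎

So that every epoch's estimates are defined, we append fictitious idle arrivals after patient $N$, treated with $j=1$. They incur no regret. In the next two lemmas we condition on the start of an epoch $m$ with $n_m\le N$. We write $n=n_m$ and $\eta=\eta_m$, and use primes for the estimates formed at the end of the epoch.

Let $U_f$ be the event that all humans other than $f$ have reading time at least $R$. It has constant positive probability and is independent of $(x,u_f)$. Given the past, an idle arrival with context $x$ goes to $f$ with probability at least $w_f(x)$, defined as the largest applicable value among

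$$\begin{cases}1/C,&f\text{ unshadowed},\\\Delta_f^\kappa/C,&f\text{ a shadowed human},\ \Delta_f>0,\\\min\{t^{\kappa_f},\eta/t\}/(C\log N),&f\text{ shadowed},\ t\in\mathcal T,\ \Delta_f\ge-t.\end{cases}\tag{8}$$

To see this, intersect $U_f$ with $\{u_f\le1\}$, $\{u_f<\Delta_f/C_1\}$ and $\{u_f\le t\}$, respectively. In the first two cases the greedy choice is $f$, and it is kept with probability at least $1/2$. In the third case the greedy choice is $f$ or a CDSS, and in the latter event step 3 applies.

**Lemma 5.** ***Estimation error at every scale.*** *With probability at least $1-1/N$, for all $f$ and all $t\in\mathcal T$,*

$$\int w_f\,\mathrm I(e_f'>2t)\,dP\le\frac{20H_t}{nt^2}\le\frac{C\log(ND)}{nt^{2+p}}.$$

*Proof.* Fix $f$, $t$ and $S\in\mathcal S_t$, and let $Y$ be the sum in (2) for $\varphi=\pi_f$. Condition successively on the idle arrivals. Hoeffding's lemma gives $\mathrm E\exp(\pm tY-t^2n_{f,S}/8)\le1$. The bound (8) and the inequality $1-\exp(-1)\ge1/2$ give $\mathrm E\exp(\frac n2\int_Sw_f\,dP-n_{f,S})\le1$.

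By Markov's inequality and a union bound, with probability at least $1-1/N$ every $\pi_f$ passes and $n_{f,S}\ge\frac n2\int_Sw_f\,dP-H_t$ for all $f,t,S$.

On this event, choose $\varphi,\varphi'\in\mathcal N_t$ within $t/8$ of $\hat\pi_f'$ and $\pi_f$. The set $S=\{\varphi-\varphi'>t\}$ contains $\{\hat\pi_f'-\pi_f>2t\}$, and $\hat\pi_f'-\pi_f>3t/4$ on $S$. Both functions pass, so

$$\tfrac34tn_{f,S}\le\tfrac14tn_{f,S}+2H_t/t.$$

Hence $n_{f,S}\le4H_t/t^2$ and $\int_Sw_f\,dP\le10H_t/(nt^2)$. The opposite sign is symmetric. ∎

The sampling rates (8) come from the old estimates, which may be wrong. The next lemma shows that this error contracts from one epoch to the next.

**Lemma 6.** ***Contraction across epochs.*** *On the event of Lemma 5,*

$$\mathcal E_{m+1}\le\tfrac14\mathcal E_m+C\eta\log^2N\log(ND).$$

*Proof.* We first show that, for a large constant power of two $K\ge8$ and every $x$,

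$$\sum_f\Gamma_f(\Delta_f',e_f')\le\frac14\sum_f\Gamma_f(\Delta_f,e_f)+C\sum_f\Gamma_f(\Delta_f,Ke_f').\tag{9}$$

Unshadowed terms are covered by the last sum. Let $f$ be shadowed with $\Delta_f'\ge-4e_f'$. Let $g$ be the CDSS with the best old estimate, so that $\Delta_g=0$. Put $M=\max\{e_f,e_g,Ke_f',Ke_g'\}$. Then

$$-4e_f'\le\Delta_f'\le\hat\pi'_f-\hat\pi'_g\le\Delta_f+e_f+e_g+e_f'+e_g'\le\Delta_f+3M.$$

So $\Delta_f\ge-4M$ and $|\Delta_f'|\le|\Delta_f|+3M$. Since $e_f'\le M/K$, it follows that

$$\Gamma_f(\Delta_f',e_f')\le4^\kappa K^{-1}\Gamma_f(\Delta_f,M).$$

If $M$ is $e_f$ or $Ke_f'$, then $\Gamma_f(\Delta_f,M)$ already appears on the right of (9). If $M=e_g$, it is at most $2^\kappa\Gamma_g(0,e_g)$. If $M=Ke_g'$, it is at most $(1+K)^\kappa\Gamma_g(0,Ke_g')$. Taking $K\ge4F8^\kappa$ proves (9).

It remains to integrate the last sum in (9). By (3), $n\eta^{1+p/2}\ge1$. If $f$ is shadowed, (3) also gives

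$$n\eta^2\ge1,\qquad n\eta^{(2+\kappa_f+p)/(1+\kappa_f)}\ge1.\tag{10}$$

We claim that for all $x$ and all $t\in\mathcal T$,

$$\Gamma_f(\Delta_f,4Kt)\le C\eta+Cw_f\,n\eta\,t^{2+p}\log N.\tag{11}$$

The left side vanishes if $f$ is shadowed and $\Delta_f<-16Kt$. Three cases remain.

- *$f$ is unshadowed.* The left side is at most $Ct^2$. If $t^2>\eta$, then $n\eta t^p\ge1$, and the first bound in (8) gives (11).
- *$f$ is shadowed and $-16Kt\le\Delta_f\le t$.* The left side is at most $Ct^{1+\kappa_f}$, so we may assume $t^{1+\kappa_f}>\eta$. The third bound in (8), at scale $\min\{1,16Kt\}$, gives $w_f\ge\eta/(Ct\log N)$. It suffices to check $n\eta^2t^{p-\kappa_f}\ge1$. This expression is monotone in $t\in[\eta^{1/(1+\kappa_f)},1]$, and its endpoint values are those in (10).
- *$f$ is a shadowed human and $\Delta_f>t$.* The left side is at most $Ct^2\Delta_f^{\kappa-1}$, so we may assume $t^2\Delta_f^{\kappa-1}>\eta$. Then $\Delta_f\in[\eta^{1/(1+\kappa)},1]$. By the second bound in (8), it suffices to check $n\eta t^p\Delta_f\ge1$. This quantity is at least $n\eta^{1+p/2}\Delta_f^{1-(\kappa-1)p/2}$, which is monotone in $\Delta_f$. Its endpoint values are $n\eta^{(2+\kappa+p)/(1+\kappa)}$ and $n\eta^{1+p/2}$, and both are at least one.

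Integrate (11) over $\{2t<e_f'\le4t\}$, apply Lemma 5, and sum over $t\in\mathcal T$. The remaining contexts have $e_f'\le2/N$ and contribute at most $C/N\le C\eta$. ∎

The last lemma applies to every learner and is used for the lower bounds.

**Lemma 7.** ***Frequency of idle arrivals.*** *There is a constant $\rho\in(0,1)$ such that $\mathrm{Reg}(N)\le N$ implies $\sum_{n\le N}\Pr(c(n)=0)\ge\rho N$.*

*Proof.* By Lemma 2(a), the learner's expected cost is $J_N(0)+\mathrm{Reg}(N)\le CN$. Thus $\mathrm E\sum_nc_{a(n)}(n)\le CN$, and summing (5) gives $\mathrm E\sum_n|c(n)|\le CN$. By Markov's inequality, $\sum_n\Pr(|c(n)|\le B)\ge N/2$ for some constant $B$. From any such state, the next arrival is idle with probability at least $\Pr(\delta\ge B+|u|)>0$. The first arrival is idle as well. ∎

### 7.2. Proof of Theorems 1 and 3

Only epochs with $n_m\le N$ contain real patients. Epoch $m$ consists of at most $2n_m$ cycles, each running from one idle arrival to the next. During the epoch PTP is near-greedy for $\hat\nu$. By Lemma 2(d), the expected sum of $\langle c\rangle^2$ over a cycle is at most $C$, conditionally on its start. So (4) and Lemma 4 give

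$$\mathrm{Reg}(N)\le C\sum_{m\le\log_2N}n_m\big(\mathrm E\mathcal E_m+\mathrm E\zeta_m^2+\eta_m\mathrm I(k\ge1)\big).\tag{12}$$

To bound $\zeta_m$, note that the integral in the definition of $d$ is unchanged if we subtract $\min_fv_f$ from all prices and then truncate them at $1$. So it suffices to take the supremum over $v\in[0,1]^F$. The contexts that define $\hat\nu$ are i.i.d. given $\hat\pi$. Hoeffding's inequality on a grid of mesh $1/n_m$ gives $\mathrm E\zeta_m^2\le Cm/n_m$. These terms contribute at most $C\log^2N$ to (12).

*Theorem 1.* Let $\ell=\log^2N\log(ND)$. Lemmas 5 and 6, together with $\mathcal E_{m+1}\le C$ and $1/N\le\eta_m$, give

$$\mathrm E\mathcal E_{m+1}\le\tfrac14\mathrm E\mathcal E_m+C\eta_m\ell.$$

Since $\eta_m\le2\eta_{m+1}$, induction gives $\mathrm E\mathcal E_m\le C\eta_m\ell$. Substitute this into (12) and use $\sum_mn_m\eta_m\le CN^\gamma$. ∎

*Theorem 3.* Among the first $n_m$ idle arrivals of epoch $m$, train the estimate for $f$ on those for which $U_f$ holds and $u_f\le1$. These patients go to $f$ whatever their contexts are. They therefore form an i.i.d. labeled sample of independent size $\mathrm{Bin}(n_m,q_f)$, where $q_f>0$ is a constant. With $q=\min_fq_f$, a Chernoff bound gives

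$$\mathrm E\mathcal E_{m+1}\le F\,\mathrm{Err}(\lceil qn_m/2\rceil)+F\exp(-qn_m/8).$$

By monotonicity,

$$n_m\mathrm{Err}(\lceil qn_m/2\rceil)\le\frac4q\int_{qn_m/4}^{qn_m/2}\mathrm{Err}(\lceil y\rceil)\,dy.$$

These intervals do not overlap and lie in $(0,N]$. The proof of (12) did not use $\mathcal H$, so substituting into it proves the theorem. ∎

### 7.3. Proof of Theorem 2

**The nonparametric terms.** We use Assouad's method [22], with a family whose members all have the same prices.

Let $P$ be uniform. Take a smooth function $\chi$ supported in $(0,1)^s$ and odd under $y_1\mapsto1-y_1$, with $|\chi|\le2$ and with $|\chi|\ge1$ on a set of positive volume. Split the first $s$ coordinates into $M=q^s$ equal cubes, and let $\chi_i$ be the copy of $\chi$ rescaled to cube $i$. For $\sigma\in\{\pm1\}^M$, set

$$\pi_1=\frac12+h\sum_i\sigma_i\chi_i,\qquad h=h_0q^{-\alpha}.$$

For a small constant $h_0\le1/8$, these functions lie in $\mathcal H$, and $M\asymp h^{-p}$. Expert 2 has constant accuracy, and all further experts have accuracy $0$. Since $\chi$ is odd, the law of $\pi(x)$ does not depend on $\sigma$. Hence neither do the prices.

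We use three configurations.

| Case | Expert 1 | Expert 2 | $\pi_2$ | $\omega$ | $N'$ |
|---|---|---|---|---|---|
| I: $k\le1$ | human | the CDSS if any, else a human | $1/4$ | $h$ | $N$ |
| II: $k=1$ | human | CDSS | $1/2$ | $h^\kappa$ | $Nh^\kappa$ |
| III: $k\ge2$ | CDSS | CDSS | $1/2$ | $1$ | $N$ |

At each idle arrival there is a set of reading times, independent of $\sigma$ and of probability at least $\omega/C$, on which

$$\big|\tfrac12-v_1-I_2\big|\le h/2\qquad\text{and}\qquad I_f\le I_2\ \text{ for all }f\ge3.\tag{13}$$

In case III this always holds. In case II, take $u_1\le h/(2C_1)$. In case I, require $u_2\le1$ and $u_f\ge R$ for $f\ge3$. Then $v_1(0,u^*)=v_2+1/4$ at some $u^*\in[1/(4C_1),R]$. On $[1/(4C_1),R+1]$, the price $v_1$ is Lipschitz and the density of $u_1$ is bounded below. So we may take $u_1\in[u^*,u^*+h/C]$.

We show that some $\sigma$ has regret at least $Nh\omega/C$. We may assume that every $\sigma$ has regret at most $Nh\omega$, so that Lemma 7 applies.

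Let $T$ count the assignments to expert 1. Then $\mathrm E_\sigma T\le CN'$. This is trivial in cases I and III. In case II, an assignment to expert 1 with $\lambda u_1>3h$ has gap at least $h$, so $\mathrm E_\sigma T\le CNh^\kappa+N\omega$.

Let $\mathbb P_\sigma$ be the law of the whole history, and let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. The chain rule for relative entropy gives $\sum_i\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le Ch^2\mathrm E_\sigma T$. By the Pinsker and Jensen inequalities,

$$\frac1M\sum_i\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le C\sqrt{h^{2+p}N'}.$$

Take $q$ to be the least integer for which the right side is at most $\rho/2$. Then $h\asymp N^{-1/(2+p)}$ in cases I and III, and $h\asymp N^{-1/(2+\kappa+p)}$ in case II.

Suppose that (13) holds and $|\chi_i(x)|\ge1$. Under one of $\sigma,\sigma^i$, expert 1 beats every other expert by at least $h/2$. Under the other, expert 2 beats expert 1 by at least $h/2$. So the two gaps of any action sum to at least $h/2$.

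Let $G_i(n)=G(n)\mathrm I(x(n)\in\text{cube }i)$. Given a history, the learner uses the same decision rule in both instances. Integrating over the common part of the two laws of the history before patient $n$ gives

$$\mathrm E_\sigma G_i(n)+\mathrm E_{\sigma^i}G_i(n)\ge\frac{h\omega}{CM}\Big(\mathbb P_\sigma(c(n)=0)-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\Big).$$

Sum over $i$ and $n$, and average over $\sigma$. By (4) and Lemma 7, the average regret is at least $Nh\omega/C$. In cases I, II and III, this is of order $N^{p/(2+p)}$, $N^{(1+p)/(2+\kappa+p)}$ and $N^{(1+p)/(2+p)}$, respectively.

**The square-root term.** Let $k=1$ and $M=\lfloor\sqrt N\rfloor\le D$. Let $P$ be uniform on the first $M$ basis vectors of $\mathbb R^D$, which we call contexts $1,\dots,M$. Expert 1 is human, the CDSS has accuracy $1/2$, and all other experts have accuracy $0$. Fix $h=\min\{L/2,1/4\}$. Instance $0$ has $\pi_1=1/2-h$. Instance $i\ge1$ has $\pi_1(x)=1/2-h+2hx^i$, where $x^i$ is the $i$th coordinate. All these functions lie in $\mathcal H$.

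We may assume that the regret is at most $h\rho M/2$ in every instance, since otherwise we are done. In instance $0$, each assignment to expert 1 has gap at least $h$, so $\mathrm E_0T\le\rho M/2$. Hence, for some $i$, the probability that expert 1 ever receives context $i$ is at most $\rho/2$. Instances $0$ and $i$ are indistinguishable until that happens, so the same bound holds in instance $i$.

In instance $i$, call an idle arrival *critical* if it has context $i$, has $u_1\le h/(2C_1)$, and no earlier patient with context $i$ went to expert 1. By Lemma 7, the expected number of critical patients is at least

$$\frac1{CM}\sum_{n\le N}\Big(\mathbb P_i(c(n)=0)-\frac\rho2\Big)\ge\frac{\rho N}{2CM}.$$

At most one of them goes to expert 1, and each of the others has gap at least $h/2$. So the regret is at least $\sqrt N/C$ for $N\ge C$. This covers every term in (3). ∎
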